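\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled]{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Gi}{G_{\rm ind}}
\newcommand{\Gs}{G_{\rm soc}}

\begin{document}

\title{Virtual Machine Trading among Heterogeneous Clouds: Order-Optimal Social Welfare with Whole-Horizon Incentive Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated clouds can lower their costs by running each other's jobs, but each cloud pursues only its own profit. Li, Wu, Li and Lau bounded the social welfare gap of a virtual machine (VM) auction for homogeneous clouds, in the limit of infinitely many clouds. We remove both restrictions. Consider $F\ge2$ clouds with divisible one-slot jobs and deadlines of at least $d\ge2$ slots. Each cloud has at most $K$ VMs and $K$ units of new work per slot, and unit costs and penalties are at most $P$. The inputs are stationary and ergodic, with unknown law and memory $\tau\le\infty$. In each slot, a cloud's input is independent of those of all but $\kappa-1$ other clouds. Let $\Gamma=\min\{\kappa\tau/d,\sqrt{\kappa F}\}$. We design a voluntary, deficit-free mechanism whose time-averaged welfare is within $30KP\Gamma$ of the offline optimum. The gains from unilateral deviations, planned over the whole horizon with knowledge of the future, sum over all clouds to at most $10KP+30KP\Gamma$. For independent clouds and slots, neither bound grows with $F$, whereas the earlier bound has order at least $F^2KP/d$. In the worst case, every online scheduler has welfare gap $\Omega(KP\Gamma)$, and the two gaps add up to $\Omega(KP(1+\Gamma))$ in every prior-free, voluntary, deficit-free mechanism. A second version uses an exactly truthful, individually rational auction. Its deviation gains sum to at most $30KP\Gamma$, and its welfare gap is at most $10KP\sqrt F+30KP\Gamma$.
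\end{abstract}

\section{Introduction}

A cloud federation lets a provider with many waiting jobs, or with expensive electricity, use the virtual machines (VMs) of another. Providers differ in size, workload and location, and these differences are a main reason to federate. A trading mechanism should turn them into savings while every provider remains free to act in its own interest.

Li, Wu, Li and Lau \cite{li} study this problem by combining a double auction in every time slot with Lyapunov optimization. Their main results put each cloud's profit within $B_i/V$ of an offline optimum, and the social welfare within $B/V$ of its offline optimum. Here $V$ is a parameter limited by the job deadlines, and $B=\sum_iB_i$. Three questions remain. (1) \emph{Heterogeneity}: the welfare theorem needs homogeneous clouds whose number $F$ tends to infinity. What holds for a given federation of unlike clouds? (2) \emph{Long-run incentives}: the analysis of individual profit holds the other clouds' bids fixed, although a deviation changes their queues and hence their later bids. How much can a cloud really gain? (3) \emph{Size of the gap}: with fixed deadlines, $B/V$ grows at least like $F^2$. What is the best possible order?

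We address these questions by separating trading from scheduling. An occasional auction sells contracts for an average net flow of VMs. Between auctions, one shared queue absorbs the fluctuations of all clouds. We use the parameters $K$, $P$, $d$, $\kappa$, $\tau$ and $\Gamma$ of the abstract, defined precisely in Sec.~\ref{sec:model}. Our contributions are as follows.

\emph{First}, for heterogeneous clouds and every $F\ge2$, we obtain a welfare gap of at most $30KP\Gamma$. When inputs are independent across clouds and slots, this is at most $60KP/d$ for the whole federation.

\emph{Second}, we bound what a cloud can gain by any unilateral strategy over the whole horizon, with full foresight and with the rest of the system responding. These gains sum to at most $10KP+30KP\Gamma$. With an exactly truthful auction they sum to at most $30KP\Gamma$. That auction adds at most $10KP\sqrt F$ to the welfare bound, and adds nothing for homogeneous clouds.

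\emph{Third}, we prove lower bounds. The optimal worst-case welfare gap is $\Theta(KP\Gamma)$. The optimal worst-case sum of the two gaps is $\Theta(KP(1+\Gamma))$. One mechanism attains both orders without knowing $\kappa$, $\tau$ or the law of the inputs.

As in \cite{li}, the guarantees concern long-run averages. The auction that attains both optimal orders is only approximately truthful and approximately individually rational. For the exactly truthful auction, we do not claim that the term in $\sqrt F$ is optimal when $\tau$ is finite.

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} sets up the model. The algorithm, the auctions and a benchmark appear in Secs.~\ref{sec:alg}--\ref{sec:bench}. Sec.~\ref{sec:analysis} states the results, which are proved in the appendices, and Sec.~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

\subsection{Scheduling under Deadlines}

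The drift-plus-penalty method \cite{neely-book}, with persistent virtual queues \cite{neely11}, gives a cost gap $O(1/V)$ and worst-case delay $O(V)$. It underlies \cite{li}, the closest earlier work. Zhao, Wu and Li \cite{zhao} extend it to multi-cloud jobs of different lengths, with an auction that is truthful in expectation within each slot. Huang, Liu and Hao \cite{huang} reduce delay by learning dual prices from past observations, and we also learn prices this way.

Our queue estimate is a second-moment argument in the style of Kingman \cite{kingman62}, and our memory parameter is a form of Gordin's condition \cite{gordin}. We apply the estimate to the pooled work of all clouds, so that the buffer grows along with the variance it must absorb.

\subsection{Trading Mechanisms}

Efficiency, truthfulness, voluntary participation and budget balance conflict even for two traders \cite{ms}. McAfee \cite{mcafee} gives up one trade in single-unit markets. For multi-unit traders, Segal-Halevi, Hassidim and Aumann \cite{muda} obtain asymptotic efficiency by random halving, and Loertscher and Mezzetti \cite{lm} by estimating demand and supply. Our truthful auction is the halving scheme of \cite{muda}, adapted to traders who can both buy and sell. Parkes, Kalagnanam and Eso \cite{parkes} instead keep efficiency and budget balance and reduce the incentive to misreport. Our efficient auction has the same aim. It borrows quantity padding from Chu \cite{chu} and payments to a residual claimant from Faltings \cite{faltings}. All these mechanisms are static.

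In dynamic settings, the efficient or near-efficient mechanisms of Athey and Segal \cite{as} and Balseiro \emph{et al.}~\cite{balseiro} use known distributions. Limiting long-run usage by quotas is due to Jackson and Sonnenschein \cite{js}, and our contracts follow this idea. Cs\'oka \cite{csoka} has the agents report their priors, and Lin \emph{et al.}~\cite{lin} share a server among privately observed queues without money. We know of no earlier matching bounds for trading with hard deadlines and an unknown input law.

\section{System Model and Auction Framework}\label{sec:model}

\subsection{Federation of Clouds}

We use the model of \cite{li}. As in its scheduling formulas, jobs and servers are divisible, and a job occupies its VMs for one slot. VM types do not interact, so we treat one type. With several types, one runs a copy of the mechanism for each and adds the bounds.

\noindent\textbf{Service demands}: One unit of work needs one VM for one slot. Work that arrives in slot $t-1$ is \emph{released} in slot $t$. Cloud $i$ has $a_i^s(t)$ units of type $s$ released in slot $t$, with $\sum_sa_i^s(t)\le K$. Each unit must start in one of the slots $t,\dots,t+d_s-1$, or be dropped at a penalty $v_i^s\in[0,P]$. Let $d=\min_sd_s$. We assume $d\ge2$, which the deadline theorem of \cite{li} also requires.

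\noindent\textbf{Server provisioning}: Cloud $i$ has $K_i\le K$ VMs. Running one in slot $t$ costs $c_i(t)\in[0,P]$.

\noindent\textbf{Inputs}: Let $\omega_i(t)=((a_i^s(t))_s,c_i(t))$. The joint process $\omega(t)=(\omega_i(t))_i$ is stationary and ergodic. Two parameters describe its dependence.
\begin{itemize}
\item For each $i$, the input $\omega_i(t)$ is independent of $\omega_j(t)$ for all but at most $\kappa-1$ indices $j\ne i$. Only pairwise independence within a slot is required.
\item The \emph{memory} $\tau\in[1,\infty]$ satisfies
\begin{equation}\label{eq:tau}
\Big\|\E\Big[\sum_{k=1}^{N}f(\omega(t+k))\,\Big|\,\mathcal F_t\Big]\Big\|_2\le(\tau-1)\|f(\omega(t))\|_2
\end{equation}
for all $N$ and all bounded $f$ of mean zero. Here $\mathcal F_t$ is the input history through slot $t$.
\end{itemize}
The choices $\kappa=F$ and $\tau=\infty$ impose nothing. If arrivals and costs are independent across slots, then $\tau=2$ is valid, allowing for the release shift. If the $\omega_i$ are independent reversible Markov chains with absolute spectral gaps at least $\gamma$, then $\tau=1/\gamma$ is valid for every $F$. We write
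\[
\Gamma=\min\{\kappa\tau/d,\ \sqrt{\kappa F}\}.
\]

\subsection{Inter-cloud Trading}

Inputs and penalties are private. A mechanism consists of rules for an auctioneer and a prescribed online strategy for each cloud. It is \emph{prior-free} if it uses no knowledge of the input law, and each strategy uses only the cloud's own data and the messages it receives. It is \emph{voluntary} if a cloud can always operate alone and pay nothing. It is \emph{deficit-free} if in no slot the auctioneer pays out more than it collects. Our auctioneer knows only $F$, $K$, $P$ and $d$.

\subsection{Individual Profit}

Customer revenue does not depend on any decision. Up to such a fixed term, a cloud's profit is the value of its started work, at $v_i^s$ per unit, minus its VM costs and net payments. We omit the fixed term, which cancels in every gap.

Let $\Omega_i(T)$ be cloud $i$'s expected profit per slot over $T$ slots, when all clouds follow the prescribed strategies. Let $\Omega_i^*(T)$ be the supremum of this quantity over all strategies of cloud $i$, when the others follow theirs. The deviating cloud may know all future inputs and coin flips. It may misreport, delay or invent jobs, withhold VMs, serve jobs privately, or stay out. The \emph{total individual gap} is
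\[
\Gi=\limsup_{T\to\infty}\sum_i\big[\Omega_i^*(T)-\Omega_i(T)\big].
\]
Every summand is nonnegative, so $\Gi$ also bounds the gap of each cloud.

\subsection{Social Welfare}

Let $\Pi(T)=\sum_i\Omega_i(T)$. Money kept by the auctioneer thus counts as lost. Let $\Pi^*(T)$ be the expected welfare per slot of an optimal central planner who knows the future and obeys the same deadlines. The \emph{welfare gap} is
\[
\Gs=\limsup_{T\to\infty}\big[\Pi^*(T)-\Pi(T)\big].
\]

\section{Dynamic Trading and Scheduling Algorithm}\label{sec:alg}

Time is divided into epochs of lengths $1,2,3,\dots$. Before each epoch, an auction gives cloud $i$ a \emph{contract} $(x_i,y_i)$. The cloud may import $x_i$ VMs per slot on average, and it pays $y_i$ per slot. Both numbers may be negative.

\subsection{VM Valuation and Bid}

A \emph{rule} is a pair $\sigma=(p,\theta)\in[0,P]\times[0,1]$, a threshold price with a tie-breaking fraction. Under this rule, cloud $i$ submits work and offers VMs in the amounts
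\begin{align*}
A_i^\sigma(t)&=\sum_sa_i^s(t)\big(\mathbf 1_{\{v_i^s>p\}}+\theta\mathbf 1_{\{v_i^s=p\}}\big),\\
S_i^\sigma(t)&=K_i\big(\mathbf 1_{\{c_i(t)<p\}}+(1-\theta)\mathbf 1_{\{c_i(t)=p\}}\big).
\end{align*}
Put $X_i^\sigma=A_i^\sigma-S_i^\sigma$. We order rules by increasing $p$, and then by decreasing $\theta$. Along this order $A_i^\sigma(t)$ falls and $S_i^\sigma(t)$ rises, for every input. Define
\[
u_i(p,t)=\sum_sa_i^s(t)(v_i^s-p)^++K_i(p-c_i(t))^+ .
\]
The value of the submitted work minus the cost of the offered VMs equals $u_i(p,t)+pX_i^\sigma(t)$.

Let $U_i(p)=\E u_i(p,t)$, and let $\hat U_i(p)$ be the average of $u_i(p,t)$ over all slots before the current epoch. Both are convex. The cloud's \emph{valuation} of an import rate $x$ is
\[
w_i(x)=\min_{p\in[0,P]}\big[\hat U_i(p)+px\big].
\]
It is concave, nondecreasing and $P$-Lipschitz.

A \emph{bid} is a nonincreasing curve $z:\mathbb R\to[-K,K]$ with $z(0-)\ge0\ge z(P+)$. Its demand at the rule $\sigma=(p,\theta)$ is $z(\sigma)=(1-\theta)z(p+)+\theta z(p-)$. Demand is nonincreasing along the rules, and its values form an interval containing $0$. The \emph{null bid} is $z\equiv0$.

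The \emph{truthful bid} is $z_i=-\hat U_i'$, for which $z_i(\sigma)$ is the past average of $X_i^\sigma$. If $x=z_i(p,\theta)$, then $-x$ is a subgradient of $\hat U_i$ at $p$. Hence, for all $x'$,
\begin{equation}\label{eq:support}
w_i(x)=\hat U_i(p)+px,\qquad w_i(x')\le w_i(x)+p(x'-x).
\end{equation}

\subsection{Server Provisioning, Job Scheduling and Dropping}

The auctioneer keeps one queue, called the \emph{pool}. In every slot it assigns submitted work, oldest first, to the VMs offered in that slot, with ties broken by a fixed order. Work is dropped if it has not started within $d$ slots, counting the slot of submission, or by the end of the epoch. Only VMs that receive work are switched on.

Let $N_i$ be the work of cloud $i$ started by the pool during an epoch of $L$ slots, minus the number of its VM-slots used by the pool. At the end of the epoch, the cloud pays the auctioneer the fine
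\begin{equation}\label{eq:fine}
P\,(N_i-Lx_i)^+ .
\end{equation}

\subsection{The Dynamic Algorithm}

Alg.~\ref{alg} is the prescribed strategy. In the first epoch, which has no history, every cloud sends the null bid and stays idle.

\begin{algorithm}
\caption{Cloud $i$ in one epoch}\label{alg}
\begin{enumerate}
\item Send the truthful bid $z_i$ and receive $(x_i,y_i)$.
\item Choose a rule $\sigma_i$ with $z_i(\sigma_i)=x_i$.
\item In each slot, submit the work $A_i^{\sigma_i}(t)$, drop the other released work, offer $S_i^{\sigma_i}(t)$ VMs, and pay $y_i$.
\item Pay the fine (\ref{eq:fine}).
\end{enumerate}
\end{algorithm}

Step 2 is possible because, in both auctions below, $x_i$ lies between $0$ and a demand of $z_i$. Bids depend only on past inputs. Therefore no cloud can influence another cloud's future bids.

\section{Double Auction Mechanisms}\label{sec:auction}

A rule \emph{clears} a set of bids if their demands at that rule sum to zero. One always exists, and we take the first in our order.

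\subsection{The Halving Auction}

\noindent\textbf{1. Prices}: Fresh fair coins split the clouds into two halves. Each half receives the rule $(p,\theta)$ that clears the bids of the other half.

\noindent\textbf{2. Allocation}: Cloud $i$ requests $z_i(p,\theta)$. Within a half, the side with the smaller total, buyers or sellers, is served in full. The other side is served in index order until the totals agree. Cloud $i$ pays $y_i=px_i$.

\subsection{The Tariff Auction}

\noindent\textbf{1. Allocation}: Let $\sigma^*=(p^*,\theta^*)$ clear all bids, and set $x_i=z_i(\sigma^*)$.

\noindent\textbf{2. Pricing}: For each pair $\{i,j\}$, consider the prices $p\in[0,P]$ such that
\[
\Big|\sum_{k\ne i,j}z_k(p,\theta)\Big|\le2K\quad\text{for some }\theta.
\]
They form a closed interval $[\underline p_{ij},\overline p_{ij}]$, which contains $p^*$ and does not depend on the bids of $i$ and $j$. Define the tariff $\phi_{ij}(x)=\overline p_{ij}\max\{x,0\}+\underline p_{ij}\min\{x,0\}$. Cloud $i$ pays
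\begin{equation}\label{eq:pay}
y_i=\frac1F\sum_{j\ne i}\big[\phi_{ij}(x_i)-\phi_{ij}(x_j)\big].
\end{equation}
In words, each other cloud $j$ acts as a banker for a $1/F$ share of cloud $i$'s trade, at prices that neither can move.

\section{Social Welfare: a Benchmark}\label{sec:bench}

In any schedule, the work started is at most the number of VM-slots run. Charge each unit of work a price $p\ge0$, and credit each VM-slot with the same price. This shows that total value minus total cost is at most $\sum_{i,t}u_i(p,t)$. Hence, for every $T$,
\begin{equation}\label{eq:dual}
\Pi^*(T)\le\min_{p\in[0,P]}\sum_iU_i(p).
\end{equation}
We measure an auction against the empirical counterpart $\hat\Pi=\min_{p\in[0,P]}\sum_i\hat U_i(p)$.

Call a fixed profile of rules $\boldsymbol\sigma=(\sigma_i)_i$ \emph{balanced} if $\sum_i\E X_i^{\sigma_i}(t)=0$. Let $\Lambda_L(\boldsymbol\sigma)$ be the work dropped by the pool in an epoch of $L$ slots under this profile. The \emph{pool loss} is
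\[
\Delta=\sup_{\boldsymbol\sigma\text{ balanced}}\ \lim_{L\to\infty}\frac{\E\Lambda_L(\boldsymbol\sigma)}{L}.
\]
Appendix~\ref{app:pool} shows that the limit exists.

\section{Performance Analysis}\label{sec:analysis}

\subsection{Properties of the Double Auctions}

The utility of a contract is $w_i(x_i)-y_i$. Let $R_i$ be the most that cloud $i$ can add to its utility by changing its truthful bid, with the other bids and any coins fixed.

\begin{theorem}[Halving Auction]\label{thm:half}
For all bids and coins, $\sum_ix_i=\sum_iy_i=0$, and a null bid receives $(0,0)$. Truthful bidding is dominant, so $R_i=0$. It is also individually rational: $w_i(x_i)-y_i\ge w_i(0)$. Under truthful bids,
\[
\E_{\rm coins}\sum_iw_i(x_i)\ge\hat\Pi-10KP\sqrt F .
\]
\end{theorem}

The proof, in Appendix~\ref{app:half}, bounds the imbalance between the halves at all prices at once.

\begin{theorem}[Tariff Auction]\label{thm:tariff}
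For all bids, $\sum_ix_i=\sum_iy_i=0$, and a null bid receives $x_i=0$ and $y_i\le0$. Under truthful bids,
\[
\sum_iw_i(x_i)=\hat\Pi\qquad\text{and}\qquad\sum_iR_i\le10KP .
\]
\end{theorem}

The tariffs may be far apart, but the total demand changes by at most $8K$ between the lowest and the highest of their prices. Appendix~\ref{app:tariff} turns this into the bound. Since the null bid is one possible misreport, violations of individual rationality also total at most $10KP$.

With either auction, the mechanism is prior-free. It is deficit-free because contract payments cancel and fines are nonnegative. It is voluntary because a cloud can send the null bid and ignore the pool.

\subsection{Deadline Guarantee}

By construction, Alg.~\ref{alg} starts or drops every job within its deadline, on every input. The next lemma bounds the cost of this guarantee.

\begin{lemma}[Pool Loss]\label{lem:pool}
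We have $\Delta\le15K\Gamma$. Moreover, for fixed clouds and a fixed input process, $\Delta\to0$ as $d\to\infty$, even if $\tau=\infty$.
\end{lemma}

If the pool receives $\lambda$ units per slot, the deadline provides a buffer of order $\lambda d$, while the variance per slot is $O(\kappa K\lambda)$. The volume $\lambda$ cancels in their ratio. See Appendix~\ref{app:pool}.

\subsection{Individual Profit and Social Welfare}

\begin{theorem}[Individual Profit]\label{thm:ind}
In the model of Sec.~\ref{sec:model}, for every $F\ge2$, Alg.~\ref{alg} satisfies
\begin{align*}
\Gi&\le2P\Delta\le30KP\Gamma&&\text{(halving)},\\
\Gi&\le10KP+2P\Delta\le10KP+30KP\Gamma&&\text{(tariff)}.
\end{align*}
\end{theorem}

\begin{theorem}[Social Welfare]\label{thm:soc}
In the same model, for every $F\ge2$, Alg.~\ref{alg} satisfies
\begin{align*}
\Gs&\le2P\Delta\le30KP\Gamma&&\text{(tariff)},\\
\Gs&\le10KP\sqrt F+2P\Delta&&\text{(halving)}.
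\end{align*}
If the clouds have equal capacities, penalties and input laws, then the halving auction also gives $\Gs\le2P\Delta$.
\end{theorem}

Appendix~\ref{app:main} proves both theorems. The fine prevents a cloud from earning more than the utility of its contract, even with foresight. Clouds that follow Alg.~\ref{alg} fall short of that utility only through the losses of the pool.

\subsection{Lower Bounds}

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is an absolute constant $c_*>0$ with the following property. For all $F\ge2$, $1\le\kappa\le F$, $\tau\in[1,\infty]$ and $d\ge2$, there are instances with these parameters, and with all deadlines equal to $d$, such that:
\begin{enumerate}
\item[(i)] On one instance, every online scheduler has $\Gs\ge c_*KP\Gamma$. This holds even for a central scheduler that knows the input law and all future job arrivals.
\item[(ii)] On one instance, every voluntary, deficit-free mechanism has $\Gi\ge c_*\kappa KP\min\{1,\tau/d\}$.
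\item[(iii)] Every prior-free, voluntary, deficit-free mechanism has $\Gs+\Gi\ge KP/18$ on one of three instances with constant inputs.
\end{enumerate}
\end{theorem}

The constructions are in Appendix~\ref{app:lower}. Together with Theorems~\ref{thm:ind} and~\ref{thm:soc}, they give the following.

\begin{corollary}
Among prior-free, voluntary, deficit-free mechanisms, consider the best worst-case guarantee for given $F,K,P,\kappa,\tau,d$.
\begin{itemize}
\item For $\Gs$ it is $\Theta(KP\Gamma)$, and for $\Gs+\Gi$ it is $\Theta(KP(1+\Gamma))$. The tariff auction attains both.
\item If $\tau\le d$, then for $\Gi$ it is $\Theta(KP\Gamma)$. The halving auction attains it.
\item If $\tau=\infty$, then the halving auction also attains the orders in the first item.
\end{itemize}
\end{corollary}

Thus long deadlines can drive either gap to zero. For heterogeneous clouds they cannot in general drive both to zero.

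\subsection{Comparison with the Earlier Bounds}

Take $F$ clouds with $K$ VMs each and one job type, which needs $g$ VMs and has penalty $\xi=gP$. In \cite{li}, the deadline condition (Theorem~5 there) forces $V\le\epsilon d/(2\xi)$, where $\epsilon$ is the virtual arrival rate. Also $B_i\ge(FK/g)^2+\epsilon^2/2\ge\epsilon FK/g$. For every tuning, the bounds in Theorems~6--8 of \cite{li} therefore satisfy
\[
B_i/V\ge2FKP/d,\qquad B/V\ge2F^2KP/d .
\]
By Theorem~\ref{thm:lower}(i), no bound that vanishes with $d$ holds uniformly over ergodic inputs. We therefore compare on inputs that are independent across slots.

For independent homogeneous clouds, the halving auction makes both $\Gi$ and $\Gs$ at most $60KP/d$, for every $F$. This improves the order of the totals by a factor $F^2$. For independent heterogeneous clouds, the halving auction keeps this bound on $\Gi$, and the tariff auction keeps it on $\Gs$. With arbitrary dependence between clouds, $60KP/d$ becomes $60FKP/d$.

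\section{Conclusion}\label{sec:concl}

Contracts for average flows, together with one shared queue, let any finite federation of heterogeneous clouds reach the optimal worst-case order of the welfare gap. The same mechanism is order-optimal for the sum of that gap and all gains from unilateral deviation. Indivisible jobs, jobs that last several slots and collusion among clouds are not covered here.

\appendices

\section{Proof of Theorem~\ref{thm:half}}\label{app:half}

Each half trades internally at one price, so quantities and payments cancel. A null bid requests nothing.

\noindent\textbf{Incentives}: Fix the coins and the other bids. Cloud $i$'s rule $(p,\theta)$ is then fixed. Let $b$ and $s$ be the totals that the other members of its half ask to buy and to sell. Let $b_<$ and $s_<$ be the same totals over smaller indices. Cloud $i$ receives the point nearest to its request in
\[
\big[-(b-s_<)^+,\ (s-b_<)^+\big].
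\]
This interval contains $0$ and does not depend on its bid. By (\ref{eq:support}), the truthful request maximizes the concave function $w_i(x)-px$ on $\mathbb R$. The nearest point therefore maximizes it on the interval. This proves truthfulness and individual rationality.

\noindent\textbf{Welfare}: Let $\sigma_k$, with price $p_k$, clear the half $\mathcal H_k$. The function $w_i(x)-px$ is $P$-Lipschitz and equals $\hat U_i(p)$ at the request. Since payments cancel,
\[
\sum_iw_i(x_i)\ge\sum_{i\in\mathcal H_1}\hat U_i(p_2)+\sum_{i\in\mathcal H_2}\hat U_i(p_1)-PM,
\]
where $M$ is the total unserved request. The clearing price $p_2$ minimizes $\sum_{i\in\mathcal H_2}\hat U_i$. So the two sums total at least $\sum_i\hat U_i(p_2)\ge\hat\Pi$.

Let $\varepsilon_i=1$ on $\mathcal H_1$ and $\varepsilon_i=-1$ on $\mathcal H_2$. The unserved request in $\mathcal H_1$ is $|\sum_i\varepsilon_iz_i(\sigma_2)|$, and likewise for $\mathcal H_2$. Thus $M\le2\sup_\sigma|\sum_i\varepsilon_iz_i(\sigma)|$.

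Let $\sigma_0$ be the first rule. Put $\zeta_i(\sigma)=z_i(\sigma_0)-z_i(\sigma)$ and $h(\sigma)=2K\sum_i\zeta_i(\sigma)\in[0,4K^2F]$. All the $\zeta_i$ are nondecreasing with values in $[0,2K]$, so
\[
\sum_i\big(\zeta_i(\sigma)-\zeta_i(\sigma')\big)^2\le|h(\sigma)-h(\sigma')|.
\]
The Sudakov--Fernique inequality \cite{vershynin} says that, of two centered Gaussian processes, one whose increments all have smaller variance has smaller expected supremum. Apply it to $\sum_ig_i\zeta_i(\sigma)$, with independent standard normal $g_i$, and to a Brownian motion at time $h(\sigma)$. This gives
\[
\E\sup_\sigma\sum_ig_i\zeta_i(\sigma)\le\sqrt{2/\pi}\cdot2K\sqrt F .
\]
Write $g_i=\varepsilon_i|g_i|$ and use $\E|g_i|=\sqrt{2/\pi}$. Jensen's inequality gives $\E\sup_\sigma\sum_i\varepsilon_i\zeta_i(\sigma)\le2K\sqrt F$. By symmetry and $\zeta_i(\sigma_0)=0$, the supremum of the absolute value has mean at most $4K\sqrt F$. Finally $\E|\sum_i\varepsilon_iz_i(\sigma_0)|\le K\sqrt F$. Hence $\E M\le10K\sqrt F$.

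\section{Proof of Theorem~\ref{thm:tariff}}\label{app:tariff}

The rule $\sigma^*$ clears the bids, and the terms of (\ref{eq:pay}) cancel in pairs. Since $p^*\in[\underline p_{ij},\overline p_{ij}]$, we have $\phi_{ij}(x)\ge p^*x$. A null bidder has $x_i=0$, and so $y_i\le-(p^*/F)\sum_{j\ne i}x_j=0$. Under truthful bids, (\ref{eq:support}) gives $\sum_iw_i(x_i)=\sum_i\hat U_i(p^*)$. This equals $\hat\Pi$, because $0$ is a subgradient of $\sum_i\hat U_i$ at $p^*$.

It remains to bound $\sum_iR_i$. Let $\overline p$ be the largest $\overline p_{ij}$ and $\underline p$ the smallest $\underline p_{ij}$, under truthful bids. At some rule with price $\overline p$, the demand of all clouds outside one pair is at least $-2K$. The total demand there is at least $-4K$. Let $\sigma^+$ be the later of that rule and $\sigma^*$. It has price $\overline p$ and total demand in $[-4K,0]$. Symmetrically, some rule $\sigma^-$, not later than $\sigma^*$, has price $\underline p$ and total demand in $[0,4K]$. With $l_i=z_i(\sigma^+)$ and $h_i=z_i(\sigma^-)$,
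\begin{equation}\label{eq:8K}
l_i\le x_i\le h_i,\qquad\sum_i(h_i-l_i)\le8K .
\end{equation}

Fix $i$ and put $f_j=w_i-\phi_{ij}$. The slopes of $\phi_{ij}$ lie in $[\underline p,\overline p]$. By (\ref{eq:support}) at $l_i$, we have $f_j(x)\le f_j(l_i)$ for $x\le l_i$. By (\ref{eq:support}) at $h_i$, we have $f_j(x)\le f_j(h_i)$ for $x\ge h_i$. Also $f_j$ is $P$-Lipschitz, as the difference of two nondecreasing $P$-Lipschitz functions. Therefore
\begin{equation}\label{eq:fj}
f_j(x)\le f_j(x_i)+P(h_i-l_i)\quad\text{for all }x.
\end{equation}

The utility of cloud $i$ can be written as
\[
\frac1F\sum_{j\ne i}f_j(x_i)+\frac1F\Big[w_i(x_i)+\sum_{j\ne i}\phi_{ij}(x_j)\Big].
\]
A change in its bid leaves every function $\phi_{ij}$ unchanged. By (\ref{eq:fj}), the first term rises by at most $P(h_i-l_i)$.

The clearing rule moves in one direction, so all $x_j$ with $j\ne i$ move in the same direction. The quantity $x_i$ moves the opposite way by their total change, which is at most $2K$. All functions in the bracket are nondecreasing and $P$-Lipschitz, so the bracket rises by at most $2KP$. Hence $R_i\le P(h_i-l_i)+2KP/F$. Summing over $i$ with (\ref{eq:8K}) gives $10KP$.

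\section{Proof of Lemma~\ref{lem:pool}}\label{app:pool}

\noindent\textbf{The pool drops the least possible work}: Fix the submissions and offers in an epoch. Cut the epoch after every slot that leaves the pool empty. Take a piece that starts in slot $t_0$, and whose last drop occurs at the end of slot $t_1$. Let $J$ be the work submitted from $t_0$ on whose last permitted slot is at most $t_1$.

All offers in $[t_0,t_1]$ were used, since work was left after service in each of these slots. They were used on $J$, since any other work is younger than the work dropped in $t_1$. The piece thus drops the amount of $J$ minus the offers in $[t_0,t_1]$. Every schedule must drop at least that much of $J$. Different pieces have disjoint sets $J$, which proves the claim.

Two consequences follow. First, $\Lambda_L$ changes by at most the total absolute change in the submissions and offers. Second, it is subadditive over adjacent windows. Kingman's theorem \cite{kingman68} says that a nonnegative, integrable, subadditive process over a stationary ergodic sequence, divided by its length, converges in $L^1$ to a constant. So $\Lambda_L(\boldsymbol\sigma)/L$ converges in $L^1$ to a constant for each fixed profile. To bound the constant, we may analyze any convenient schedule.

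\noindent\textbf{Variances}: Fix a balanced profile. Let $A$, $S$ and $X=A-S$ denote the totals over clouds, and put $\lambda=\E A(t)=\E S(t)$. We may assume $\lambda>0$. For functions $f_i$ of $\omega_i(t)$, the definition of $\kappa$ gives $\Var\sum_if_i\le\kappa\sum_i\Var f_i$. Since $S_i^2\le KS_i$ and $X_i^2\le\min\{K(A_i+S_i),K^2\}$,
\begin{equation}\label{eq:var}
\Var S\le\kappa K\lambda,\qquad\Var X\le\kappa\min\{2K\lambda,K^2F\}.
\end{equation}
Serving work only in its release slot loses $\E X^+\le K\sqrt{\kappa F}$ per slot. It remains to prove the bound $15\kappa K\tau/d$ for finite $\tau$.

\noindent\textbf{A finite buffer}: Let $n=\lfloor d/2\rfloor\ge d/3$ and $H=n\lambda/2$. Consider a first-in-first-out queue that ignores deadlines and discards new work when its backlog would exceed $H$. Its backlog and overflow satisfy $Y(0)=0$ and
\begin{align*}
Y(t)&=\min\{H,(Y(t-1)+X(t))^+\},\\
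O(t)&=(Y(t-1)+X(t)-H)^+ .
\end{align*}
Then $Y(t)^2\le(Y(t-1)+X(t))^2-2HO(t)$. Summing over $t\le L$ gives
\[
2H\sum_t\E O(t)\le L\Var X+2\sum_t\E[Y(t-1)X(t)].
\]
Expand $Y(t-1)$ into its increments. The last sum becomes
\[
\sum_{k=1}^{L-1}\E\Big[\big(Y(k)-Y(k-1)\big)\,\E\Big[\sum_{t=k+1}^LX(t)\,\Big|\,\mathcal F_k\Big]\Big].
\]
We have $|Y(k)-Y(k-1)|\le|X(k)|$. By Cauchy--Schwarz and (\ref{eq:tau}), each term is at most $(\tau-1)\Var X$. The expected overflow per slot is therefore at most $\tau\Var X/H\le4\kappa K\tau/n$.

\noindent\textbf{Late work}: Divide time into frames of $n$ slots. Work served late waits through the $d-1\ge2n-1$ slots after its release, and these contain a whole frame. Let $Z$ be the total offer in a frame. Of the work waiting at the start of the frame, at most $(H-Z)^+$ remains at its end.

By (\ref{eq:tau}), $\Var Z\le2n\tau\Var S$. Use $\E Z=2H$ and the inequality $(x-H)^+\le x^2/(4H)$ with $x=2H-Z$. With (\ref{eq:var}), this gives
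\[
\E(H-Z)^+\le\frac{\Var Z}{4H}\le\kappa K\tau .
\]
Late work thus averages at most $\kappa K\tau/n$ per slot. The final backlog is at most $H$. The total loss rate is at most $5\kappa K\tau/n\le15\kappa K\tau/d$.

\noindent\textbf{Long deadlines}: For a window of $L$ slots, let $\delta_L$ be the largest deviation of the window average of $A_i^\sigma$, $S_i^\sigma$ or $u_i(p,\cdot)/P$ from its mean, over all clouds, rules and $p\in[0,P]$. It is bounded by a constant times the errors in the empirical means of the $a_i^s$ and in the empirical distribution functions of the $c_i$. The ergodic theorem and the Glivenko--Cantelli argument give
\begin{equation}\label{eq:gc}
\E\delta_L\to0\qquad(L\to\infty).
\end{equation}
Serving each frame's work in the next frame meets the deadlines. This shows $\Delta\le2F\,\E\delta_n$, which tends to zero as $d\to\infty$.

\section{Proofs of Theorems~\ref{thm:ind} and~\ref{thm:soc}}\label{app:main}

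Fix an epoch of length $L$. Let $\delta$ be the larger of the deviations in (\ref{eq:gc}) for this epoch and for the window of all earlier slots. By stationarity, $\E\delta\to0$ as $L\to\infty$. The averages over the two windows differ by at most $2P\delta$ for $u_i$, and by at most $4\delta$ for $X_i^\sigma$. In this appendix, $o(\cdot)$ refers to $L\to\infty$ with the instance fixed.

\begin{lemma}[Any Strategy]\label{lem:dev}
If cloud $i$ obtains the contract $(x,y)$, then its profit in the epoch is at most
\[
L\big[w_i(x)-y\big]+2PL\delta+KP\max_sd_s ,
\]
whatever it does and whatever it knows.
\end{lemma}

\begin{IEEEproof}
Fix $p\in[0,P]$. The amount of its real work started in the epoch is at most the number of VM-slots it runs plus $N_i$. At most $K\max_sd_s$ units of that work were released before the epoch. Pricing work and VMs at $p$, as in Sec.~\ref{sec:bench}, bounds its value minus cost by
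\[
\sum_tu_i(p,t)+pN_i+KP\max_sd_s .
\]
Now $pN_i-P(N_i-Lx)^+\le pLx$ and $\sum_tu_i(p,t)\le L\hat U_i(p)+2PL\delta$. Subtract $Ly$ and minimize over $p$.
\end{IEEEproof}

\begin{lemma}[Prescribed Strategy]\label{lem:honest}
Suppose all clouds follow Alg.~\ref{alg}. Let $D_i$ be cloud $i$'s work dropped by the pool, and $I_i$ its unused offers. Its profit in the epoch is at least
\[
L\big[w_i(x_i)-y_i\big]-P(D_i+I_i)-10PL\delta .
\]
Moreover, $\E\sum_i(D_i+I_i)\le2L\Delta+o(L)$.
\end{lemma}

\begin{IEEEproof}
Let $p_i$ be the price of the rule $\sigma_i$, and write $X_i=X_i^{\sigma_i}$. Then $|\sum_tX_i(t)-Lx_i|\le4L\delta$. If all its submissions were served and all its offers used, its value minus cost would be
\[
\sum_t\big[u_i(p_i,t)+p_iX_i(t)\big]\ge Lw_i(x_i)-6PL\delta .
\]
Drops subtract at most $PD_i$, and unused offers only save cost. Since $N_i=\sum_tX_i(t)-D_i+I_i$, the fine is at most $P(I_i+4L\delta)$. This proves the first claim.

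Because $\sum_iN_i=\sum_ix_i=0$, we have $\sum_iI_i\le\sum_iD_i+4FL\delta$. It therefore suffices to show $\E\Lambda_L(\boldsymbol\sigma)\le L\Delta+o(L)$. Here $\boldsymbol\sigma$ is random and may be correlated with the inputs of the epoch, so a uniform bound is needed.

For a fixed rule $\sigma$, put $m_i(\sigma)=\E X_i^\sigma(t)$. Define the distance $\rho(\boldsymbol\sigma,\boldsymbol\sigma')=\sum_i|m_i(\sigma_i)-m_i(\sigma_i')|$. A change of rule moves $A_i(t)$ and $-S_i(t)$ in one and the same direction in every slot. By the first consequence in Appendix~\ref{app:pool}, for all profiles,
\begin{align*}
|\Lambda_L(\boldsymbol\sigma)-\Lambda_L(\boldsymbol\sigma')|&\le\sum_i\Big|\sum_t\big(X_i^{\sigma_i}(t)-X_i^{\sigma_i'}(t)\big)\Big|\\
&\le L\big(\rho(\boldsymbol\sigma,\boldsymbol\sigma')+4F\delta\big).
\end{align*}
The chosen rules satisfy $|\sum_im_i(\sigma_i)|\le2F\delta$. The values of each $m_i$ form an interval containing $0$. Moving some of them toward $0$ yields a balanced profile within distance $2F\delta$.

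For $\eta>0$, fix a finite $\eta$-net $\mathcal N$ of the balanced profiles. It exists because the vectors $(m_i)_i$ lie in $[-K,K]^F$. Then
\[
\Lambda_L(\boldsymbol\sigma)\le\max_{\boldsymbol\sigma'\in\mathcal N}\Lambda_L(\boldsymbol\sigma')+L(\eta+6F\delta).
\]
For each member of $\mathcal N$, the ratio $\Lambda_L/L$ converges in $L^1$ to a constant that is at most $\Delta$. By stationarity, the position of the epoch does not matter. Take expectations, let $L\to\infty$, and then let $\eta\to0$.
\end{IEEEproof}

\noindent\textbf{Individual profit}: The other clouds' bids, and the valuation $w_i$, depend only on the inputs. They are the same whether or not cloud $i$ has deviated in any epoch. So every contract that it can obtain has utility at most $w_i(x_i)-y_i+R_i$, where $(x_i,y_i)$ is its contract in the run without deviation. Lemma~\ref{lem:dev} thus gives an upper bound that is valid for all its strategies at once.

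Subtract the lower bound of Lemma~\ref{lem:honest} and sum over $i$. The expected contribution of the epoch to the total individual gap is at most
\[
L\Big(\E\sum_iR_i+2P\Delta\Big)+o(L).
\]
A horizon of $T$ slots ends with an incomplete epoch of $O(\sqrt T)$ slots. As $|y_i|\le2KP$ in both auctions, that epoch contributes $O(\sqrt T)$. Sum over epochs, divide by $T$, and apply Theorems~\ref{thm:half} and~\ref{thm:tariff} and Lemma~\ref{lem:pool}. This proves Theorem~\ref{thm:ind}.

\noindent\textbf{Social welfare}: By Lemma~\ref{lem:honest} and $\sum_iy_i=0$, the expected welfare per slot in the epoch is at least
\[
\E\sum_iw_i(x_i)-2P\Delta-o(1).
\]
Also $\hat\Pi\ge\min_p\sum_iU_i(p)-FP\delta$. Theorems~\ref{thm:half} and~\ref{thm:tariff}, with (\ref{eq:dual}), now give the two general bounds of Theorem~\ref{thm:soc}.

For homogeneous clouds, all $U_i$ equal one function $U$. Individual rationality of the halving auction gives
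\[
\sum_iw_i(x_i)\ge\sum_iw_i(0)\ge F\min_pU(p)-FP\delta .
\]
By (\ref{eq:dual}), the last claim follows.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All work has penalty $P$ unless stated otherwise. A \emph{group} consists of $\kappa$ clouds with $K$ VMs each and identical inputs. Clouds not mentioned have no jobs and constant cost $P$.

The first two constructions use inputs that are constant on blocks of $b$ slots and i.i.d.\ across blocks. All clouds share the block boundaries, which have a uniformly random phase. This process is stationary and ergodic. Conditioning also on the phase shows that (\ref{eq:tau}) holds whenever $b\le\tau$. Groups drawn independently in each block have independent inputs within any slot, as the definition of $\kappa$ requires. We reveal the phase to the scheduler and ignore $O(1)$ boundary terms.

\subsection{One Group}

Let $b=\min\{\lfloor\tau\rfloor,\lfloor d/2\rfloor\}\ge\min\{\tau,d\}/3$. Put $k=\lfloor d/(2b)\rfloor\ge1$ and $\epsilon=1/(8k)$. For the single group, a block is of one of three kinds.
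\begin{itemize}
\item \emph{Busy}, with probability $\epsilon$: each cloud releases $K$ units per slot, and the cost is $P/2$.
\item \emph{Free}, with probability $\epsilon$: no work, and cost $0$.
\item Otherwise: no work, and cost $P$.
\end{itemize}
Since $(k+1)b\le d\le4kb$, the work of a busy block can run in any of the next $k$ blocks, and it expires within the next $4k$.

Call a busy block \emph{isolated} if no other busy block lies within $4k$ blocks of it. This event has probability $\epsilon(1-\epsilon)^{8k}\ge\epsilon/3$. The work of an isolated block competes with no other work, so it can be rescheduled on its own.

Condition on the positions of all busy blocks, and on the history through an isolated one. Let $q$ be the work served in that block, out of $\kappa Kb$. Each of the next $4k$ blocks is free independently with probability $1/(8k-1)$.
\begin{itemize}
\item With probability at least $1-e^{-1/8}>1/9$, one of the next $k$ is free. Serving all the work there improves welfare by at least $qP/2$.
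\item With probability at least $3/7$, none of the next $4k$ is free. Serving all the work at release improves welfare by at least $(\kappa Kb-q)P/2$.
\end{itemize}
The expected improvement is at least $\kappa KbP/18$ for every $q$. Per slot, this gives
\begin{equation}\label{eq:one}
\Gs\ge\frac{\kappa KP}{432k}\ge\frac{\kappa KP}{648}\min\{1,\tau/d\}.
\end{equation}

In this instance, the offline optimum is the sum of the clouds' offline optima when operating alone. Indeed, an optimal schedule need not use VMs of cost $P$, and it can be split evenly among the identical clouds. A voluntary mechanism therefore has $\sum_i\Omega_i^*(T)\ge\Pi^*(T)$. If it is deficit-free, then $\Pi(T)$ is at most the welfare of an online schedule. So (\ref{eq:one}) bounds $\Gi$ as well, which proves (ii).

\subsection{Many Groups}

Put
\[
r=\Big\lfloor\min\Big\{\sqrt{\lfloor F/\kappa\rfloor/2},\ \tau/(2d)\Big\}\Big\rfloor ,
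\]
so that $r+1>\Gamma/(2\kappa)$. Let $r_0\ge1$ be an absolute constant, fixed below. If $r<r_0$, then $\Gamma\le2r_0\kappa\min\{1,\tau/d\}$, and (\ref{eq:one}) proves (i). Assume from now on that $r\ge r_0$.

Take $b=2rd\le\tau$, and measure quantities in units of $\kappa K$. Each of $r^2$ groups releases $1/2$ unit per slot. Its cost in each block is $0$ or $P$, by an independent fair coin. Another $r$ groups have no jobs and constant cost $P/2$. This uses at most $2r^2\kappa\le F$ clouds.

Let $C$ be the free capacity in a slot and $X=r^2/2-C$. Then $X$ is a centered binomial variable with standard deviation $r/2$. Call a block \emph{calm} if $r/3\le X\le2r/3$, \emph{short} if $X\ge2r$, and \emph{long} if $X\le-r$. By the central limit theorem, we can fix $r_0$ and $c_0>0$ so that each kind has probability at least $c_0$ for all $r\ge r_0$.

Serving at cost $P$ is equivalent to dropping, and running an idle VM gains nothing, so we exclude both. Let $e(t)\in[0,r]$ be the work served at cost $P/2$. Let $I(t)\in[0,C(t)]$ be the unused free capacity, and $D(t)\ge0$ the dropped work. The backlog obeys
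\[
Q(t)=Q(t-1)+X(t)-e(t)+I(t)-D(t)\in[0,H],
\]
where $H=r^2(d-1)/2$. Conversely, every such trajectory from $Q(0)=0$ meets the deadlines if the oldest work is removed first. Eliminating $\sum_te(t)$, the total welfare is
\[
\sum_t\Big[PC(t)+\frac P2X(t)\Big]-\frac P2Q(T)-\frac P2\sum_t\big[I(t)+D(t)\big].
\]
Call $\sum(I+D)$ the \emph{waste}.

Take an online trajectory and split the blocks into consecutive pairs. Let $Q_0,Q_1,Q_2$ be the backlog at the start, middle and end of a pair. We improve pairs whose first block is calm, keeping $Q_0$ and $Q_2$. Since $H/b\le r/4$, in a calm block the backlog can move linearly from $Q_0$ to any point of $[0,H]$ without waste, by choosing $e$. Below, $X$ refers to the second block.
\begin{itemize}
\item If the second block is short, the online waste is at least $Q_1-Q_2+b(X-r)$. Instead move to $0$ in the calm block. Then use $e=r$, $I=0$ and $D=X-r-Q_2/b\ge0$ in each slot. This saves at least $Q_1$.
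\item If the second block is long, the online waste is at least $Q_2-Q_1-bX$. Instead move to $H$ in the calm block. Then use $e=D=0$ and $I=(Q_2-H)/b-X\in[0,C]$ in each slot. This saves at least $H-Q_1$.
\end{itemize}
The second block is independent of the first block and of $Q_1$. The expected saving per pair is therefore at least $c_0^2H$. In the original units, using $r\ge\Gamma/(4\kappa)$,
\[
\Gs\ge\kappa K\cdot\frac P2\cdot\frac{c_0^2H}{2b}\ge\frac{c_0^2}{32}\,\kappa KPr\ge\frac{c_0^2}{128}\,KP\Gamma .
\]
This completes the proof of (i).

\subsection{Constant Inputs}

This is a finite-type form of the argument in \cite{ms}. Scale so that $K=P=1$. A buyer releases one unit per slot with penalty $v$, and its own VMs cost $1$. A seller has no jobs and one VM of cost $c$. Consider the three instances $(v,c)=(1/4,0)$, $(1,3/4)$ and $(1,0)$. Suppose that $\Gs+\Gi\le\eta$ on all three. The following inequalities hold for large $T$, up to $o(1)$.

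In $(1/4,0)$ the optimal welfare is $1/4$. So at least $1-4\eta$ of the buyer's work starts per slot. The buyer's profit is at least $-\eta$, since it could stay out. In $(1,0)$ the buyer can imitate this behavior, and the mechanism cannot tell the difference. It then earns at least
\[
-\eta+\tfrac34(1-4\eta)=\tfrac34-4\eta .
\]
Likewise, in $(1,3/4)$ the seller runs at least $1-4\eta$ VMs per slot and earns at least $-\eta$. By imitation, it can earn $3/4-4\eta$ in $(1,0)$.

Every other cloud can secure zero, and the total profit in $(1,0)$ is at most $1$. Hence $\eta\ge\Gi\ge3/2-8\eta-1$, which gives $\eta\ge1/18$. This proves (iii).

\end{document}
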